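\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{definition}{\sc Definition}[section]
\newenvironment{proof}{{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Information Depth and the Best Competitive Ratio in Decentralized Disturbance Accommodation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear disturbance accommodation controllers for networks of fully-actuated discrete-time subsystems. Each designer knows only some of the subsystem models, and each subcontroller measures at least the states that drive its subsystem. A design strategy is rated by its competitive ratio against the centralized design. For scalar subsystems, purely local models, and plant graphs without sinks, Farokhi, Langbort, and Johansson showed that the deadbeat strategy attains the least possible ratio $\rho(\epsilon)$, where $\epsilon$ bounds the input gains from below. We treat vector subsystems and arbitrary plant and design graphs by means of a graph invariant $L$, the information depth. If $L$ is finite and every subsystem has at least $L+2$ states, no strategy has a ratio below $\rho(\sinh(L\arsinh\epsilon))$. An explicit strategy matches this bound to first order, so for fixed $\epsilon$ the best ratio is then $1+2\tau^L+O(\tau^{2L})$, where $\tau=\sqrt{1+\epsilon^2}-\epsilon$. With at least three states per subsystem, the deadbeat strategy is optimal exactly when $L=1$. For all dimensions, including scalar subsystems, we determine when it is optimal under purely local models. We also show that, on a strongly connected plant graph with all self-loops, it is optimal as soon as one designer lacks one model.
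\end{abstract}

\section{Introduction}
The parts of a power grid, a supply chain, or a process plant are often tuned by different designers, who share few of their models. The loss caused by this is measured by the competitive ratio of a control design strategy, which compares its cost, in the worst case, with that of a design based on the whole model. Langbort and Delvenne~\cite{LD} introduced this point of view for linear quadratic regulation. Farokhi, Langbort, and Johansson~\cite{FLJstatic} extended it to structured static feedback for vector subsystems without disturbances.

The same authors studied disturbance accommodation in~\cite{FLJ,FLJacc}, for scalar subsystems with scalar disturbances and input gains of size at least $\epsilon$. Their main result concerns plant graphs without sinks and designers who know only their own model. It states that a dynamic deadbeat strategy is an undominated minimizer of the competitive ratio, with value
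\begin{equation}\label{rho}
\rho(\epsilon)=1+\frac{1+\sqrt{1+4\epsilon^2}}{2\epsilon^2}.
\end{equation}
They also showed that the lower bound persists if the plant graph has a path $i\to j\to\ell$ on distinct nodes and designer $j$ lacks model $\ell$. They gave no bound that improves as more models are shared, and they left vector subsystems and some graphs with sinks open.

Later work on limited model information changed the setting, to stochastic parameters~\cite{FJstoch} or adaptive controllers~\cite{FJadapt}. A separate literature shows that controllers with a large measurement radius~\cite{Shin,ZLL,ZM} or prediction horizon~\cite{Lin} are nearly optimal. Those results assume bounds on the system matrices, and their rates depend on the bounds. In the present problem the couplings are unbounded, and Corollary~\ref{cor:one} below shows that distance in the plant graph then gives no protection.

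In this paper we attach to the plant, control, and design graphs an information depth $L\in\{1,3,5,\dots,\infty\}$. We keep the assumptions of~\cite{FLJ} that the plant is fully actuated, that controllers are linear and time-invariant, and that the control graph contains the plant graph. The benchmark is the centralized controller computed there. Let $r^*$ be the best competitive ratio and, for finite $L$, let $\epsilon_L=\sinh(L\arsinh\epsilon)$. Our main result, Theorem~\ref{thm:main}, is
\begin{equation}\label{intro}
\rho(\epsilon_L)\;\le\; r^*\;\le\;\frac{\rho(\epsilon_L)}{1-(1+\epsilon^{-2})\epsilon_L^{-2}}.
\end{equation}
The upper bound holds in all dimensions, provided its denominator is positive. The lower bound needs the subsystems to have enough states to carry a certain walk. It suffices that each has $L+2$ states; two suffice in a cascade, and one suffices in some networks of every depth. For $\epsilon=1$ and $L=3$, the bounds are $1.153$ and $1.203$, against $2.618$ for the deadbeat strategy. We also prove that $r^*\le1+1/(2\epsilon^2)$ whenever $L\ge3$. Consequently, for subsystems with at least three states, the deadbeat strategy is a minimizer if and only if $L=1$.

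Three further results need no assumption on dimensions. The main theorem of~\cite{FLJ} holds for vector subsystems and vector disturbances. On a strongly connected plant graph with all self-loops, the deadbeat strategy is a minimizer for every incomplete design graph. Under purely local models, we characterize the plant graphs for which it is a minimizer, including those left open in~\cite[Remark~4.2]{FLJ}.

Section~\ref{sec:form} sets up the problem and defines the depth. Section~\ref{sec:prel} analyzes the strategies that we use. Section~\ref{sec:plant} contains the three results just listed, and Section~\ref{sec:design} proves~(\ref{intro}). Section~\ref{sec:pi} gives examples, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
The Euclidean norm is $|x|$, and $|x|_Y^2=x^\top Yx$. Coordinate vectors are denoted by $e_a$. Matrices are partitioned by subsystems, and $A_j$ is the $j^{\rm th}$ block row of $A$. Throughout,
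$$
\gamma=\arsinh\epsilon,\qquad c=\cosh\gamma=\sqrt{1+\epsilon^2},\qquad \epsilon_N=\sinh N\gamma .
$$
Computing the largest eigenvalue of a $2\times2$ matrix shows that, for $\beta>0$,
\begin{equation}\label{eig}
\rho(\beta)=\max_{a^2+b^2=1}\left[a^2+(a/\beta+b)^2\right]>1+\beta^{-2}.
\end{equation}

\section{Mathematical Formulation}\label{sec:form}
\subsection{Plant Model}
There are $q$ subsystems. Subsystem $i$ has state, input, and disturbance in $\mathbb{R}^{n_i}$, and
$$
x(k+1)=Ax(k)+B\xi(k),\qquad \xi(k)=u(k)+w(k),\qquad w(k+1)=Dw(k),
$$
with $x(0)=x_0$ and $w(0)=w_0$. The directed plant graph $G_\p$ may have self-loops, and we write $i\to j$ for its edges. Every node is assumed to have an edge to or from another node. The set $\p$ consists of all plants $P=(A,B,D,x_0,w_0)$ such that $A_{ji}=0$ unless $i\to j$, the matrices $B$ and $D$ are block diagonal, and $BB^\top\ge\epsilon^2I$. The \emph{model} of subsystem $j$ is $(A_j,B_{jj},D_{jj})$.

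\subsection{Controllers and Control Design Methods}
A controller is a proper real rational matrix $K$, acting as $u=Kx$ from zero initial state. The control graph $G_\K$ contains $G_\p$ and all self-loops. We say that $j$ \emph{measures} $i$ if $(i,j)$ is one of its edges. The set $\K$ consists of the controllers with $K_{ji}=0$ unless $j$ measures $i$.

The design graph $G_\comm$ contains all self-loops. We say that $j$ \emph{knows} $\ell$ if $(\ell,j)$ is one of its edges. The set $\comm$ of strategies consists of the maps $\Gamma:(A,B,D)\mapsto K\in\K$ for which each $K_j$ depends only on the models that $j$ knows. The graphs, the dimensions, and $\epsilon$ are public.

\subsection{Performance Metric}
The cost is $J_P(K)=\sum_{k\ge0}(|x(k)|^2+|\xi(k)|^2)$. Let $X\ge I$ be the stabilizing solution of the Riccati equation for $(A,B)$ with unit weights, and put
$$
R=I+B^\top XB,\qquad H=-R^{-1}B^\top XA .
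$$
We use two standard facts~\cite{AM}. The least cost from state $x$, over all sequences $\xi$, is $|x|_X^2$. Also, for all $x$ and $\xi$,
\begin{equation}\label{square}
|x|^2+|\xi|^2+|Ax+B\xi|_X^2=|x|_X^2+|\xi-Hx|_R^2 .
\end{equation}
The centralized controller $K^*$ of~\cite[Section~3.1]{FLJ} can be written as
\begin{equation}\label{Kstar}
u(k)=Hx(k)-D\left[B^{-1}\big(x(k)-Ax(k-1)\big)-u(k-1)\right],
\end{equation}
with $x(-1)=u(-1)=0$.

\begin{definition}
With the convention $0/0=1$, let
$$
r(\Gamma)=\sup_{P\in\p}\frac{J_P(\Gamma(A,B,D))}{J_P(K^*)},\qquad r^*=\inf_{\Gamma\in\comm}r(\Gamma).
$$
A strategy is undominated if no strategy in $\comm$ costs at most as much on every plant and less on some plant.
\end{definition}

\begin{remark}
In~\cite{FLJ} the denominator is introduced as the cost of the best structured controller, but it is always evaluated through $K^*$. We use $K^*$ for every control graph. A benchmark tuned to $(x_0,w_0)$ would make all ratios infinite. Indeed, for $A=D=0$, $w_0=e_1$, and $x_0=\lambda e_1$, the gain $-e_1e_1^\top/\lambda$ costs $\lambda^2$, whereas a fixed controller costs at least $1-o(1)$ as $\lambda\to0$.
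\end{remark}

\subsection{Information Depth}
The \emph{split graph} is undirected. It has an input vertex $p_t^-$ and an output vertex $p_t^+$ for every subsystem $p$ and time $t\ge1$. An edge of length one joins $p_t^-$ to $p_t^+$. An edge of length zero joins $p_t^+$ to $\ell_{t+1}^-$ whenever $p\to\ell$. The \emph{level} of $p_t^+$ is $t$, and that of $p_t^-$ is $t-1$. Zero edges preserve the level, and unit edges change it by one.

\begin{definition}
Take a plant edge $i\to m$ and a walk in the split graph from $m_1^-$ to some $j_1^+$. Prefix it with a vertex $i_0^+$ and a step of length zero. The resulting walk is blind if $j$ does not measure $i$, or if it contains a vertex $\ell_t^-$ such that $j$ does not know $\ell$. The information depth $L$ is the least length of a blind walk, and $L=\infty$ if there is none.
\end{definition}

A finite $L$ is odd, since blind walks go from level zero to level one. Erasing cycles from a shortest blind walk produces one of two forms. In the first, $j$ does not measure $i$ and the walk is a path. In the second, the walk consists of two paths joined at a vertex $\ell_t^-$, the \emph{pivot}, with $\ell$ unknown to $j$. A blind walk of length $L$ in either form is called \emph{critical}.

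\begin{definition}
A critical walk fits if, for every $p$, it makes at most $n_p$ visits to output vertices of $p$ and at most $n_p$ visits to input vertices of $p$. A visit to an input vertex that arrives and leaves by the unit edge counts twice.
\end{definition}

Every critical walk fits if all $n_p\ge L+2$. To see this, delete its $L$ unit steps and cut it at the pivot, keeping the pivot on both sides. At most $L+2$ paths remain. Each stays on one level, so it contains at most one input and one output vertex of $p$.

Call two nodes \emph{linked} if they are equal or are joined by a sequence in which consecutive nodes have a common out-neighbor in $G_\p$, self-loops included. Then $L=1$ exactly when there are linked nodes $m,j$ and an edge $i\to m$ such that $j$ does not measure $i$, or does not know $m$, or does not know some out-neighbor of a node linked to $j$.

\section{Preliminary Results}\label{sec:prel}
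We first remove the disturbance model from the problem and then analyze two kinds of strategies.

\subsection{Comparison with the Centralized Design}
Let $\tilde D=BDB^{-1}$ and $\nu=w_0-DB^{-1}x_0$. The \emph{closed-loop law} of $K$ is
\begin{equation}\label{law}
F=\tilde D+(I-z^{-1}\tilde D)(A+BK)=\sum_{s\ge0}F^{(s)}z^{-s}.
\end{equation}

\begin{lemma}\label{lem:law}
The map $K\mapsto F$ is a bijection of $\K$. Given the model of $j$, the rows $K_j$ and $F_j$ determine each other. In closed loop,
$$
x(1)=F^{(0)}x_0+B\nu,\qquad x(k+1)=\sum_{s=0}^kF^{(s)}x(k-s)\quad(k\ge1).
$$
\end{lemma}

\begin{proof}
The inverse map is $K=B^{-1}[(I-z^{-1}\tilde D)^{-1}(F-\tilde D)-A]$. The first two claims follow because $B$ and $\tilde D$ are block diagonal and $G_\K$ contains $G_\p$ and the self-loops. The formal series $\hat x=\sum_kx(k)z^{-k}$ satisfies
$$
\big(I-z^{-1}(A+BK)\big)\hat x=x_0+z^{-1}(I-z^{-1}\tilde D)^{-1}Bw_0 .
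$$
Multiplying by $I-z^{-1}\tilde D$ gives $(I-z^{-1}F)\hat x=x_0+z^{-1}B\nu$.
\end{proof}

We may therefore specify a strategy by its law, and treat $x_0$ and $\nu$ as independent vectors. Summing~(\ref{square}) along a trajectory gives
\begin{equation}\label{JN}
J_N:=\sum_{k<N}\big(|x(k)|^2+|\xi(k)|^2\big)+|x(N)|_X^2=|x_0|_X^2+\sum_{k<N}|\xi(k)-Hx(k)|_R^2,
\end{equation}
and $J_1\le J_P\le\sup_NJ_N$. Under~(\ref{Kstar}), $\xi(k)-Hx(k)$ equals $\nu$ for $k=0$ and vanishes afterwards. Hence
$$
J_P(K^*)=|x_0|_X^2+|\nu|_R^2 .
$$
For a given law, put
$$
\Delta=B^{-1}(F^{(0)}-A)-H,\qquad V(x_0)=|x_0|_X^2+|\Delta x_0|_R^2 .
$$
Then $J_1=|x_0|_X^2+|\Delta x_0+\nu|_R^2$, and $V(x_0)$ is the least cost of a trajectory that begins with the states $x_0$ and $F^{(0)}x_0$. Taking $x_0=0$ shows that $r^*\ge1$. Minimizing over $\xi$ gives one more inequality, which also holds for each diagonal block of $B$:
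\begin{equation}\label{step}
|\xi|^2+|y+B\xi|^2\ge y^\top(I+BB^\top)^{-1}y\ge(\epsilon/c)^2|B^{-1}y|^2 .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\Gamma$ be a strategy and let $\beta>0$.
\begin{itemize}
\item[(a)] If the supremum of $V(x_0)/|x_0|_X^2$ over all models and all $x_0\neq0$ is at least $1+\beta^{-2}$, then $r(\Gamma)\ge\rho(\beta)$.
\item[(b)] Suppose that, for all models, $F$ does not depend on $z$ and $|\Delta x|_R^2\le\beta^{-2}(|x|_X^2-|x|^2)$ for all $x$. If $\eta=c^2/(\epsilon\beta)^2<1$, then $r(\Gamma)\le\rho(\beta)/(1-\eta)$.
\item[(c)] Suppose that, for all models, $F$ does not depend on $z$ and the cost is at most $(1+\beta^{-2})|x_0|_X^2$ whenever $\nu=0$. Then $r(\Gamma)\le1+(1+\sqrt{1+\beta^2})/\beta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a=|x_0|_X$ and $b=|\nu|_R$, so that $J_P(K^*)=a^2+b^2$.

(a) For $\nu$ a nonnegative multiple of $\Delta x_0$, we have $J_1=a^2+(|\Delta x_0|_R+b)^2$. Optimize over $b$ and use~(\ref{eig}) and the continuity of $\rho$.

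(b) By~(\ref{eig}), $J_1\le\rho(\beta)(a^2+b^2)$. Steering to zero in one step shows that $|x|_X^2-|x|^2\le|B^{-1}Ax|^2$. For $k\ge1$, inequality~(\ref{step}) then gives
$$
|\xi(k)-Hx(k)|_R^2=|\Delta x(k)|_R^2\le\eta\big(|\xi(k)|^2+|x(k+1)|^2\big).
$$
Since $X\ge I$, identity~(\ref{JN}) yields $J_N\le J_1+\eta J_N$ for every $N$.

(c) The cost is finite, so $x(k)\to0$ and $J_P=a^2+\|\zeta\|^2$, where $\zeta(k)=R^{1/2}(\xi(k)-Hx(k))$ and the norm is that of $\ell_2$. The sequence $\zeta$ is linear in $(x_0,\nu)$. If $\nu=0$, then $\|\zeta\|\le a/\beta$. If $x_0=0$, then $\|\zeta\|^2\le b^2+\beta^{-2}|B\nu|_X^2\le(1+\beta^{-2})b^2$. Thus $J_P\le a^2+(a/\beta+b\sqrt{1+\beta^{-2}})^2$. Expand and use $2ab\le a^2+b^2$.
\end{proof}

\subsection{Deadbeat Control Design Strategy}
The deadbeat strategy $\Gamma^\Delta$ of~\cite{FLJ} is the one with law $F=0$. It belongs to $\comm$ for every design graph. Its ratio was found in~\cite{FLJ} for scalar subsystems.

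\begin{lemma}\label{lem:dead}
In all dimensions, $r(\Gamma^\Delta)=\rho(\epsilon)$.
\end{lemma}

\begin{proof}
Let $a=(\epsilon/c)|B^{-1}Ax_0|$, $a'=(\epsilon/c)|B^{-1}AB\nu|$, and $b=(|\nu|^2+|B\nu|^2)^{1/2}\ge c|\nu|$. The deadbeat cost is
\begin{multline*}
|x_0|^2+|\nu-B^{-1}Ax_0|^2+|B\nu|^2+|B^{-1}AB\nu|^2\\
\le|x_0|^2+a^2+(a/\epsilon+b)^2+(1+\epsilon^{-2})a'^2 .
\end{multline*}
By~(\ref{step}), $J_P(K^*)\ge|x_0|^2+a^2+b^2+a'^2$, so~(\ref{eig}) gives the upper bound. Conversely, take coordinates $\alpha$ and $\alpha'$ in distinct subsystems $i\to j$. Let $A=\Lambda e_{\alpha'}e_\alpha^\top$, $B=\epsilon I$, and $x_0=e_\alpha/\Lambda$. Then $V(x_0)=\Lambda^{-2}+\epsilon^{-2}$ and $|x_0|_X^2=\Lambda^{-2}+c^{-2}$. Let $\Lambda\to\infty$ and apply Lemma~\ref{lem:transfer}(a).
\end{proof}

\subsection{Chebyshev Control Design Strategies}\label{sec:cheb}
We approximate the optimal trajectory by a polynomial iteration and apply its first step. Chebyshev iteration~\cite{GV} and its use in locality estimates~\cite{DMS} are classical. What is needed here is an iteration operator whose norm is bounded independently of $A$ and $B$. We obtain one by placing all model data inside an orthogonal projection.

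Let $C=(\epsilon^{-2}BB^\top-I)^{1/2}$. This matrix is block diagonal, and
\begin{equation}\label{split}
\epsilon^2|B^{-1}d|^2=\min_v\left(|v|^2+|d-Cv|^2\right)\quad\text{for all }d.
\end{equation}
Consider the Hilbert space of square-summable sequences $f=(v(t),y(t),c\,x(t))_{t\ge1}$. Given $x(0)=x_0$, call $f$ \emph{feasible} if
\begin{equation}\label{feas}
y(t)=Ax(t-1)+Cv(t),\qquad t\ge1 .
\end{equation}
Let $\N$ be the subspace of sequences that are feasible for $x_0=0$, and let $\Pi$ be the orthogonal projection onto $\N$. The feasible set is $f_0+\N$, where the only nonzero entries of $f_0$ are
$$
y(1)=(I+C^2)^{-1}Ax_0,\qquad v(1)=-Cy(1).
$$
We have $f_0\perp\N$ and $\|f_0\|^2=\epsilon^2|B^{-1}Ax_0|^2$. Define the self-adjoint contraction $S$ by $S(v,y,cx)=(0,cx,y)$ at each time, and put $T=\Pi S\Pi$ and $g=\Pi Sf_0$.

\begin{definition}
For $N\ge1$, let $U_{N-1}$ be the Chebyshev polynomial of the second kind, and define the polynomials
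$$
\pi_N(s)=\frac{U_{N-1}(s)}{U_{N-1}(c)},\qquad \kappa_N(s)=\frac{1-\pi_N(s)}{c-s}.
$$
The law of $\Gamma^N$ is the constant matrix that maps $x_0$ to the state $x(1)$ of the sequence $f_N=f_0+\kappa_N(T)g$.
\end{definition}

In particular, $\Gamma^1=\Gamma^\Delta$.

\begin{lemma}\label{lem:local}
If $N\le L$, then $\Gamma^N\in\comm$.
\end{lemma}

\begin{proof}
Place $v_p(t)$ and $y_p(t)$ at the vertex $p_t^-$, and place $cx_p(t)$ at $p_t^+$. Call a connected component of the zero edges a \emph{cell}. Each block row of~(\ref{feas}) with $x_0=0$ involves one cell only. Hence $\Pi$ is a direct sum of projections $\Pi_Z$ over the cells, and $\Pi_Z$ depends only on the models of subsystems with an input vertex in $Z$. The operator $S$ contains no model data and moves entries along unit edges. The part $f_0^m$ of $f_0$ at $m_1^-$ depends only on $B_{mm}$ and $A_mx_0$, and it vanishes if $m$ has no incoming edge.

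The sequence $f_N$ is a combination of $(\Pi S)^kf_0$, $0\le k<N$, with public coefficients. Its state $x_j(1)$ is therefore a combination of the entries at $j_1^+$ of the products
$$
\Pi_{Z_k}S\cdots\Pi_{Z_1}Sf_0^m ,
$$
in which $j_1^+\in Z_k$ and consecutive members of $\{m_1^-\},Z_1,\dots,Z_k$ are joined by unit edges. For such a product, some walk of length $k<L$ leads from $m_1^-$ to $j_1^+$ through every vertex of these cells. This walk is not blind for any prefix $i\to m$. Thus $j$ knows every model and measures every state that enters the product. Lemma~\ref{lem:law} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cheb}
The strategy $\Gamma^N$ satisfies $|\Delta x_0|_R^2\le\epsilon_N^{-2}(|x_0|_X^2-|x_0|^2)$. Moreover, when $\nu=0$, the cost of $\Gamma^2$ is at most $(1+\epsilon_2^{-2})|x_0|_X^2$.
\end{lemma}

\begin{proof}
Define
$$
\E(f)=\sum_{t\ge1}\left(|v(t)|^2+|x(t)-y(t)|^2+\epsilon^2|x(t)|^2\right)=\|f\|^2-c^{-1}\langle f,Sf\rangle .
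$$
Fix the states of a feasible $f$ and minimize over $v$. By~(\ref{split}), the result is $\epsilon^2$ times the cost of that trajectory, without the term $|x_0|^2$. Hence the minimum of $\E$ on the feasible set is $\E^*=\epsilon^2(|x_0|_X^2-|x_0|^2)$, and
\begin{equation}\label{first}
\epsilon^2|\Delta x_0|_R^2\le\E(f_N)-\E^* .
\end{equation}
Since $f_0\perp\N$ and $\langle f_0,Sf_0\rangle=0$, for $h\in\N$ and $\lambda>1$ we have
\begin{equation}\label{quad}
\langle f_0+h,(\lambda-S)(f_0+h)\rangle=\lambda\|f_0\|^2-2\langle g,h\rangle+\langle h,(\lambda-T)h\rangle .
\end{equation}
Let $\mu$ be the spectral measure of $T$ for the vector $g$, which is carried by $[-1,1]$. The vector $g$ is supported on level one, and $T$ reverses the parity of levels. So the odd moments of $\mu$ vanish and $\mu$ is symmetric. The minimum of~(\ref{quad}) over $h$ is therefore
$$
\lambda\|f_0\|^2-\int\frac{d\mu(s)}{\lambda-s}=\lambda\left(\|f_0\|^2-\int\frac{d\mu(s)}{\lambda^2-s^2}\right).
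$$
It is nonnegative because $\|S\|\le1$. Letting $\lambda\downarrow1$ gives $\|f_0\|^2\ge\int(1-s^2)^{-1}d\mu$; in particular, $\mu$ has no mass at $\pm1$. Taking $\lambda=c$ now gives
\begin{equation}\label{Estar}
\E^*=\|f_0\|^2-\int\frac{d\mu}{c^2-s^2}\ge\int\frac{\epsilon^2\,d\mu}{(1-s^2)(c^2-s^2)} .
\end{equation}
Next substitute $h=\kappa_N(T)g$ in~(\ref{quad}). Since $-2\kappa_N+(c-s)\kappa_N^2=(\pi_N^2-1)/(c-s)$ and $\pi_N^2$ is even,
\begin{equation}\label{gap}
\E(f_N)-\E^*=\int\frac{\pi_N(s)^2}{c^2-s^2}\,d\mu .
\end{equation}
The identities $U_{N-1}(\cos\theta)=\sin N\theta/\sin\theta$ and $U_{N-1}(c)=\epsilon_N/\epsilon$ imply $\pi_N^2\le\epsilon_N^{-2}\epsilon^2/(1-s^2)$. Comparing~(\ref{Estar}) and~(\ref{gap}), we get
\begin{equation}\label{plan}
\E(f_N)\le(1+\epsilon_N^{-2})\E^* .
\end{equation}
Together with~(\ref{first}), this proves the first claim.

The second claim uses the terminal-constraint argument of receding horizon control~\cite{KG}. Put $W(x_0)=\epsilon^{-2}\E(f_2)$. On $[-1,1]$ we have $\pi_2^2=s^2/c^2\le1=\pi_1^2$, so~(\ref{gap}) gives $W(x)\le|B^{-1}Ax|^2$ for all $x$. The sequence $f_2=f_0+g/c$ has $x(t)=0$ for $t\ge2$. Hence
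$$
W(x_0)\ge|\xi(0)|^2+|x(1)|^2+|B^{-1}Ax(1)|^2\ge|\xi(0)|^2+|x(1)|^2+W(x(1)).
$$
Summing along the closed loop bounds the cost by $|x_0|^2+W(x_0)$. Now apply~(\ref{plan}).
\end{proof}

\section{Influence of the Plant Graph}\label{sec:plant}
The results of this section hold in all dimensions. They rest on the following lemma. Part~(a) adapts the large-gain argument of~\cite[Theorem~5.1]{FLJ}. Part~(b) uses a different mechanism: the designer does not know a sign on which the correct action depends.

\begin{lemma}\label{lem:two}
Each of the following conditions implies $r^*=\rho(\epsilon)$.
\begin{itemize}
\item[(a)] There are edges $i\to j\to\ell$ such that $j$ does not know $\ell$, and $i\ne j$ or $n_j\ge2$.
\item[(b)] Some node $\ell$ has a self-loop and an in-neighbor $i\neq\ell$, and some node $j$ linked to $\ell$ does not know $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\Gamma\in\comm$, and let $B=\epsilon I$ and $D=0$. By Lemmas~\ref{lem:transfer}(a) and~\ref{lem:dead}, it suffices to show that $\sup V(x_0)/|x_0|_X^2\ge c^2/\epsilon^2$.

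(a) Choose coordinates $\alpha,\alpha',\alpha''$ of $i,j,\ell$, with $\alpha\neq\alpha'$. Let $A=\Lambda e_{\alpha'}e_\alpha^\top+s\,e_{\alpha''}e_{\alpha'}^\top$ and $x_0=e_\alpha/\Lambda$. The number $\theta=e_{\alpha'}^\top F^{(0)}x_0$ does not depend on $s$. We have $|x_0|_X^2\le\Lambda^{-2}+\epsilon^{-2}$, and $V(x_0)\ge s^2\theta^2/c^2$ by~(\ref{step}). So the supremum is infinite unless $\theta=0$. In that case take $s=0$, which gives $V(x_0)\ge\epsilon^{-2}$ and $|x_0|_X^2=\Lambda^{-2}+c^{-2}$. Let $\Lambda\to\infty$.

(b) Take a shortest sequence $\ell=p_0,\dots,p_M=j$ in which $p_{a-1}$ and $p_a$ have a common out-neighbor $k_a$. By minimality, the $p_a$ are distinct and so are the $k_a$, however they are chosen. Since $\ell\to\ell$, minimality also excludes $p_a\to\ell$ for $a\ge2$. We use only the first coordinate of each subsystem and name it after the subsystem. Define linear forms $s_0=x_\ell$ and $s_a=\Lambda x_{p_a}$ for $a\ge1$. For $\sigma=\pm1$, let $(Ax)_{k_a}=\Lambda(s_a-s_{a-1})$ and let the other rows vanish, with one modification.
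\begin{itemize}
\item If $p_1\to\ell$, choose $k_1=\ell$ and replace that row by $\Lambda(s_1-\sigma s_0)$. Let $x_0=\Lambda^{-2}\sum_{a\ge1}e_{p_a}$.
\item Otherwise $\ell$ is none of the $k_a$, and $i$ is none of the $p_a$. Set $(Ax)_\ell=\sigma\Lambda x_i$ and $x_0=e_i/\Lambda$.
\end{itemize}
In both cases $\sigma$ occurs only in the model of $\ell$, and $d=Ax_0$ equals $\pm e_\ell$. The kernel of $A$ contains a vector $d'=d+O(\Lambda^{-1})$. The trajectory $x_0,d'/c^2,0,\dots$ shows that $|x_0|_X^2\le c^{-2}+o(1)$ as $\Lambda\to\infty$.

Let $x'=F^{(0)}x_0$. Since $j$ does not know $\ell$, the number $s_M(x')$ is independent of $\sigma$. Choose $\sigma$ so that $\sigma s_M(x')\le0$. Adding the rows $k_a$ gives $|d^\top x'-\sigma s_M(x')|\le M|Ax'|/\Lambda$, and~(\ref{step}) gives $|Ax'|^2\le c^2V(x_0)$. Along any sequence $\Lambda\to\infty$ on which $V(x_0)$ is bounded, we thus have $\limsup d^\top x'\le0$. Finally, $V(x_0)\ge|x'-d|^2/\epsilon^2\ge(1-d^\top x')^2/\epsilon^2$, so $\liminf V(x_0)\ge\epsilon^{-2}$.
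\end{proof}

\subsection{Plant Graphs without Sinks}
The next theorem contains the main result of~\cite{FLJ}, which is the case of scalar subsystems and a totally disconnected design graph.

\begin{theorem}
Suppose that every node has an out-neighbor that it does not know. Then $\Gamma^\Delta$ is an undominated minimizer of the competitive ratio.
\end{theorem}

\begin{proof}
Using the hypothesis twice gives the path required in Lemma~\ref{lem:two}(a), so $\Gamma^\Delta$ is a minimizer. Let $\Gamma\neq\Gamma^\Delta$, and let $s$ be the least index such that $F^{(s)}\ne0$ for some model. Fix such a model, a node $j$, and a vector $x_0$ with $d=F^{(s)}_jx_0\neq0$. Let $j\to\ell$, with $\ell$ unknown to $j$. Change only the model of $\ell$, to $B_{\ell\ell}=bI$ and $A_\ell x=\Lambda(d^\top x_j)e_1$, and take $\nu=0$.

Under $\Gamma$ we have $x(k)=0$ for $1\le k\le s$, and $x_j(s+1)=d$. Put $a=d^\top x_j(0)$. Applying~(\ref{step}) to subsystem $\ell$ at times $0$ and $s+1$ shows that $\Gamma$ costs at least $\Lambda^2(a^2+|d|^4)/(1+b^2)$. The deadbeat cost is $\Lambda^2a^2/b^2$ plus a term independent of $\Lambda$. Taking first $b$ and then $\Lambda$ large makes $\Gamma$ strictly more costly.
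\end{proof}

\begin{corollary}\label{cor:one}
Let $G_\p$ be strongly connected and contain all self-loops. If $G_\comm$ is not complete, then $r^*=\rho(\epsilon)$.
\end{corollary}

\begin{proof}
If $p\to p'$, then $p'$ is a common out-neighbor of $p$ and $p'$. So all nodes are linked, and Lemma~\ref{lem:two}(b) applies to any missing edge of $G_\comm$.
\end{proof}

\begin{remark}
Consider an arbitrarily long ring of scalar subsystems with self-loops, under full state measurement. With all models shared, $r^*=1$. Withholding from one designer the model on the opposite side of the ring raises $r^*$ to $\rho(\epsilon)$, the value obtained when nothing is shared. The corresponding statement in~\cite[Remark~5.2]{FLJ} requires a complete plant graph.
\end{remark}

\subsection{Plant Graphs with Sinks}
We now allow any plant graph. Call a node a \emph{receiver} if it has an in-neighbor other than itself.

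\begin{theorem}\label{thm:sinks}
Let $G_\comm$ be totally disconnected. Then $\Gamma^\Delta$ minimizes the competitive ratio if and only if some receiver has an outgoing edge, possibly a self-loop, or some node with $n_j\ge2$ has a self-loop. In all other cases, $r^*\le(1+\rho(\epsilon))/2$.
\end{theorem}

\begin{proof}
A receiver with an edge to another node is covered by Lemma~\ref{lem:two}(a). A receiver with a self-loop is linked to its other in-neighbors, so it is covered by Lemma~\ref{lem:two}(b). A non-receiver has an edge to another node, so if it has a self-loop and $n_j\ge2$, Lemma~\ref{lem:two}(a) applies again.

In the remaining cases, take $F_j=(I+B_{jj}B_{jj}^\top)^{-1}A_j$ for receivers and $F_j=0$ for all other nodes, and let $\nu=0$. A receiver is driven only by non-receivers. It attains the first bound in~(\ref{step}) during the first step and costs nothing afterwards, so its cost is the least possible. The same is true of a non-receiver without a self-loop, which costs $|x_j(0)|^2$.

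A non-receiver with a self-loop is an undriven scalar system $(a,b)$. Its least cost is $X_jx_j(0)^2$, where $X_j=1+a^2X_j/(1+b^2X_j)$, and its actual cost is $(1+a^2/b^2)x_j(0)^2$. The equation for $X_j$ gives
$$
1+\frac{a^2}{b^2}=X_j+\frac{X_j-1}{b^2X_j}\le\left(1+\frac1{4\epsilon^2}\right)X_j .
$$
Sum over the nodes and apply Lemma~\ref{lem:transfer}(c) with $\beta=2\epsilon$.
\end{proof}

\begin{remark}
Among the scalar cases left open in~\cite[Remark~4.2]{FLJ}, those with a self-loop at a sink therefore have $r^*=\rho(\epsilon)$. In the others $r^*<\rho(\epsilon)$, and the strategy used in the proof is the strategy $\Gamma^\Theta$ of that paper.
\end{remark}

\section{Influence of the Design and Control Graphs}\label{sec:design}
We now prove the main result. The lower bound places a chain of $L$ subsystem coordinates along a critical walk and hides one sign in it.

\begin{theorem}\label{thm:main}
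Let $L$ be the information depth of $(G_\p,G_\K,G_\comm)$.
\begin{itemize}
\item[(i)] The following hold in all dimensions. If $L\ge3$, then $r^*\le r(\Gamma^2)\le1+1/(2\epsilon^2)$. If $L$ is finite and $\epsilon_L^2>1+\epsilon^{-2}$, then
$$
r^*\le r(\Gamma^L)\le\frac{\rho(\epsilon_L)}{1-(1+\epsilon^{-2})\epsilon_L^{-2}} .
$$
If $L=\infty$, then $r^*=1$.
\item[(ii)] If $L$ is finite and some critical walk fits, then $r(\Gamma)\ge\rho(\epsilon_L)$ for every $\Gamma\in\comm$.
\end{itemize}
\end{theorem}

\begin{proof}
Part~(i) follows from Lemmas~\ref{lem:local} and~\ref{lem:cheb}. For the first bound, use Lemma~\ref{lem:transfer}(c) with $\beta=\epsilon_2=2\epsilon c$, for which $1+\sqrt{1+\beta^2}=2c^2$. For the second, use Lemma~\ref{lem:transfer}(b) with $\beta=\epsilon_L$. If $L=\infty$, use it for $\Gamma^N$ and let $N\to\infty$.

For part~(ii), write the critical walk as
$$
o_0,\ \iota_1,\ o_1,\ \dots,\ \iota_M,\ o_M,
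$$
where $o_0=i_0^+$, $o_M=j_1^+$, the $\iota_a$ are input vertices, and $o_a$ is an output vertex at time $t_a$. Call the visit $o_a$ \emph{heavy} if the walk enters or leaves it by a unit edge, and \emph{light} otherwise. The walk can reverse a step only at the pivot, so a heavy visit is adjacent to exactly one unit step.

The visit $o_0$ is light, and so is $o_M$. Otherwise $\iota_M=j_1^-$, whose predecessor is $i_0^+$ or $j_1^+$. In the first case the walk is $i_0^+,j_1^-,j_1^+$, which is not blind. In the second case $j_1^-$ is the pivot, although $j$ knows itself.

\emph{The plants.} Because the walk fits, we can assign distinct coordinates $\chi_a$ to the visits $o_a$, each in the corresponding subsystem. We can also assign a coordinate $\psi_a$, in the subsystem of $\iota_a$, to each $\iota_a$ that lies between two zero steps. These are chosen to differ from each other and from all heavy $\chi_b$; they may coincide with light ones.

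Let $\omega_a=c$ for heavy visits and $\omega_a=\Lambda$ for light visits. For a trajectory, write $s_a=\omega_ax_{\chi_a}(t_a)$. Take $x_0=e_{\chi_0}/\Lambda$, so that $s_0=1$. Given $\sigma=\pm1$, let $\sigma_a=\sigma$ if $\iota_a$ is the pivot visit, and $\sigma_a=1$ otherwise. Define the symmetric positive definite form
$$
\phi(s,s')=\frac{s'^2}{c^2}+\frac{(s'/c-s)^2}{\epsilon^2}=\frac{s^2+s'^2-2ss'/c}{\epsilon^2}.
$$
Start from $A=D=0$ and $B=\epsilon I$, and make one change for each $\iota_a$. Below, the cost of a coordinate $\chi$ at time $t$ means $x_\chi(t)^2+\xi_\chi(t-1)^2$.
\begin{enumerate}
\item \emph{One unit step.} If it leads to $o_a$, give row $\chi_a$ of $A$ the entry $\sigma_a\omega_{a-1}$ in column $\chi_{a-1}$. The cost of $\chi_a$ at time $t_a$ is then $\phi(\sigma_as_{a-1},s_a)$. If it comes from $o_{a-1}$, give row $\chi_{a-1}$ the entry $\sigma_a\omega_a$ in column $\chi_a$. The cost of $\chi_{a-1}$ at time $t_{a-1}$ is then the same expression.
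\item \emph{Two zero steps.} Here $t_{a-1}=t_a$. Give row $\psi_a$ the entries $\Lambda\sigma_a\omega_{a-1}$ and $-\Lambda\omega_a$ in columns $\chi_{a-1}$ and $\chi_a$. By~(\ref{step}), the cost of $\psi_a$ at time $t_a+1$ is at least $\Lambda^2(\sigma_as_{a-1}-s_a)^2/c^2$.
\item \emph{Two unit steps.} Here $\iota_a$ is the pivot, $\chi_{a-1}$ and $\chi_a$ lie in its subsystem, and $t_{a-1}=t_a$. Replace the block of $B$ on these two coordinates by $(\epsilon^2I+\Lambda^2bb^\top)^{1/2}$, where $b=(\sigma_a,1)^\top$. As in~(\ref{split}), their joint cost at time $t_a$ is
$$
\min_{s\in\mathbb{R}}\left[\phi(\sigma_as_{a-1},s)+\phi(s,s_a)+s^2/\Lambda^2\right].
$$
\end{enumerate}
No row is changed twice, and every nonzero entry of $A$ comes from a plant edge. The plant thus belongs to $\p$, and the listed costs are disjoint parts of the total cost. The sign $\sigma$ occurs only in the model of the pivot.

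\emph{The limiting chain.} The list contains $L$ terms $\phi$. Suppose that $s_a=\sigma_as_{a-1}$ at every visit of type~2. Identify these variables, include the auxiliary variable of type~3, and multiply all variables after the pivot by $\sigma$. The $L$ terms then add up to
$$
\Phi(\theta)=\sum_{k=1}^L\phi(\theta_{k-1},\theta_k),\qquad\theta_0=1,\quad\theta_L=\sigma s_M,
$$
where $\sigma=1$ if there is no pivot. For fixed $\theta_L$, the minimizer solves $\theta_{k-1}+\theta_{k+1}=2c\theta_k$. It is $\theta_k=[\sinh(L-k)\gamma+\theta_L\sinh k\gamma]/\sinh L\gamma$, and its value is
\begin{equation}\label{chain}
\frac{(c-\theta_1)+\theta_L(c\theta_L-\theta_{L-1})}{c\epsilon^2}=\frac{(1+\theta_L^2)\cosh L\gamma-2\theta_L}{c\epsilon\sinh L\gamma}.
\end{equation}

\emph{The centralized cost.} Take the minimizer with $\theta_L=1/\cosh L\gamma$, and the corresponding numbers $s_a$. Set $x_{\chi_a}(t_a)=s_a/\omega_a$ and set all other state entries to zero. This is a trajectory because $B$ is invertible. The rows $\psi_a$ of $Ax(t)$ vanish at all times, and the light coordinates cost $O(\Lambda^{-2})$. So, for either sign,
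\begin{equation}\label{up}
|x_0|_X^2\le\frac{\tanh L\gamma}{c\epsilon}+O(\Lambda^{-2}).
\end{equation}

\emph{The cost of a strategy.} Fix $\Gamma\in\comm$ and consider the trajectory that attains $V(x_0)$. It has $s_M=\Lambda e_{\chi_M}^\top F^{(0)}x_0$. If there is no pivot, then $j$ does not measure $i$, and $s_M=0$. If there is a pivot, then $s_M$ does not depend on $\sigma$. For each $\Lambda$ we can therefore arrange that $\sigma s_M\le0$.

Suppose that $V(x_0)$ has a finite limit along a sequence $\Lambda\to\infty$. The differences of type~2 then tend to zero. Since $\phi$ is positive definite and $s_0=1$, all variables remain bounded, including the auxiliary one. Pass to a subsequence on which they converge and $\sigma$ is constant. The limit of $V(x_0)$ is at least $\Phi(\theta)$ for some $\theta$ with $\theta_0=1$ and $\theta_L\le0$. By~(\ref{chain}),
\begin{equation}\label{low}
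\liminf_{\Lambda\to\infty}V(x_0)\ge\frac{\coth L\gamma}{c\epsilon}.
\end{equation}
Inequalities~(\ref{up}) and~(\ref{low}) give $\sup V(x_0)/|x_0|_X^2\ge\coth^2L\gamma=1+\epsilon_L^{-2}$. Lemma~\ref{lem:transfer}(a) completes the proof.
\end{proof}

\begin{corollary}
If all $n_p\ge3$, then $\Gamma^\Delta$ minimizes the competitive ratio if and only if $L=1$. The condition $L=1$ is necessary in all dimensions.
\end{corollary}

\begin{proof}
If $L=1$ and all $n_p\geq3$, every critical walk fits, and $\epsilon_1=\epsilon$. If $L\ge3$, then $r^*\le1+1/(2\epsilon^2)<\rho(\epsilon)$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\tau=\sqrt{1+\epsilon^2}-\epsilon$. If $L$ is finite and a critical walk fits, then
$$
r^*=1+2\tau^L+O(\tau^{2L}),
$$
where the implied constant depends only on $\epsilon$.
\end{corollary}

\begin{proof}
We have $\epsilon_L=(\tau^{-L}-\tau^L)/2$ and $\rho(\beta)=1+\beta^{-1}+O(\beta^{-2})$. Substitute these in~(\ref{intro}) for large $L$, and use $1\le r^*\le\rho(\epsilon)$ for the finitely many other values.
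\end{proof}

\begin{remark}
When $x_0=0$, the benchmark $K^*$ is optimal among all controllers for each $w_0$. If the supremum defining $r$ is restricted to such plants, then~(\ref{intro}) holds, under the same hypotheses, with lower bound $1+\epsilon_L^{-2}$ and with numerator $1$ in the upper bound. For the upper bound, note that $J_1=J_P(K^*)$ in Lemma~\ref{lem:transfer}(b). For the lower bound, take $Bw_0=e_{\chi_0}/\Lambda$. This delays the construction by one step and adds $O(\Lambda^{-2})$ to both costs.
\end{remark}

\section{Proportional-Integral Control and Examples}\label{sec:pi}
\subsection{Constant Disturbances}
When $D=I$, Lemma~\ref{lem:law} turns a constant law $F$ into the controller
$$
u(k)=-B^{-1}Ax(k)-B^{-1}(I-F)\sum_{t=0}^kx(t).
$$
Every $\Gamma^N$ is thus a proportional-integral design, and the additional model information enters only through the integral gain. Evaluating the projection in Section~\ref{sec:cheb} gives the law of $\Gamma^2$ as
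$$
F=\left[(1+\epsilon^{-2})I+A^\top(BB^\top)^{-1}A\right]^{-1}(BB^\top)^{-1}A .
$$
The law of $\Gamma^3$ is this matrix multiplied by $4c^2/(4c^2-1)$.

\subsection{Cascades and Merging Lines}
Let $G_\p$ be the cascade $1\to2\to\dots\to q$, without self-loops. Suppose that each $j$ knows exactly its own model and the next $h$ models, and that $q\ge h+3$. The component of $j_1^+$ in the split graph is a path that starts at $j_1^-$. A shortest blind walk climbs this path to $(j+h+1)^-_{h+2}$ and returns to $j_1^+$. Hence $L=2h+1$, and the walk fits if all $n_p\ge2$. In that case each further model asymptotically multiplies $r^*-1$ by $\tau^2$. For $\epsilon=1$ we obtain the following values.
\begin{center}
\begin{tabular}{c|cccc}
$h$ & $0$ & $1$ & $2$ & $3$\\ \hline
$\epsilon_L$ & $1$ & $7$ & $41$ & $239$\\
lower bound on $r^*$ & $(3+\sqrt5)/2$ & $1.153$ & $1.0246$ & $1.00419$\\
upper bound on $r^*$ & $(3+\sqrt5)/2$ & $1.203$ & $1.0260$ & $1.00423$
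\end{tabular}
\end{center}

The same values occur with scalar subsystems. Take two lines $0\to1\to\dots\to h+1\to\ell$ and $1'\to\dots\to(h+1)'\to\ell$. Let all states be measured and all models be shared, except that $1'$ does not know $\ell$. The critical walk follows the first line to $\ell$ and returns along the second. It has length $2h+1$ and fits with $n_p=1$. The rate and the leading constant in Corollary~\ref{cor:rate} are therefore attained within the scalar setting of~\cite{FLJ}.

\section{Conclusions}\label{sec:concl}
For fully-actuated networks in which a critical walk fits, the best competitive ratio is determined to first order by the information depth and the input gain bound. The value found in~\cite{FLJ} corresponds to depth one. At any larger depth, and in any dimension, an explicit strategy removes more than half of the worst-case excess cost of the deadbeat design.

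Three questions remain. For $3\le L<\infty$, the bounds in~(\ref{intro}) agree only to first order, and they are far apart when $\epsilon$ and $L\epsilon$ are small. The depth need not determine the ratio when no critical walk fits, as the scalar non-receivers with self-loops in Theorem~\ref{thm:sinks} show. For those graphs we have not found the exact value.

\end{document}
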